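\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\vcrit}{vcrit}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\jac}{Jac}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{A short convergence proof for a bilevel gradient method\\ with a parametric Morse lower level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
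\maketitle

\begin{abstract}
We give a short proof of the theorem of Bolte, L\^e, Pauwels and Vaiter on the convergence of the \emph{single-step multi-step} bilevel gradient method under the Morse parametric qualification condition. It rests on two facts: the inner loop converges together with its derivative on open basins of attraction, and a slightly perturbed gradient path cannot climb across a regular level. The proof uses no \L{}ojasiewicz inequality, stable manifold theorem or convergence theorem for inexact gradient methods. It needs one derivative less on each objective and gives a slightly stronger conclusion.
\end{abstract}

\section{Introduction}

In a bilevel program, one variable is constrained to solve an optimization problem parametrized by the other. Given an upper objective $f$ and a lower objective $g$, both from $\RR^n\times\RR^m$ to $\RR$, the problem reads
\begin{equation}\tag{BL}\label{eq:BL}
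\min_{x\in\RR^n,\ y\in\RR^m} f(x,y)\qquad\text{s.t.}\quad y\in\argmin g(x,\cdot).
\end{equation}
A common way to approach \eqref{eq:BL} is to run $k$ gradient steps on $g(x,\cdot)$, differentiate through them, take one gradient step in $x$, and repeat. Bolte, L\^e, Pauwels and Vaiter \cite[Theorem 4.2]{BLPV} proved a global guarantee for this scheme when the lower level is nonconvex but Morse for every $x$. With high probability, the method selects a branch $y(\cdot)$ of local minimizers and ends up near the critical set of $x\mapsto f(x,y(x))$. We reprove their result as Theorem~\ref{th:main}.

\subsection{The ideas of the proof}

\paragraph{Basins instead of rates:} In the theorem, $k$ is chosen after the target accuracy $\epsilon$. The gradient error can therefore be made much smaller than $\epsilon$, and no rate is needed at either level. About the inner loop, we only need to know that it converges locally uniformly, with its derivative, on open sets that cover almost every point. The first outer iteration is then treated like all the others.

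\paragraph{Regular levels as barriers:} The polygon through the outer iterates satisfies $\|\dot\gamma+\nabla\varphi(\gamma)\|\le\delta$, where $\varphi$ is the value function of the branch and $\delta$ accounts for both the bias and the step size. Such a path can climb only through $\delta$-critical values. This keeps it bounded, and also forces $\varphi(\gamma)$ to settle in a short interval. A visit far from the critical set would lower $\varphi$ by more than the length of that interval, so these visits must stop.

\medskip
Table~\ref{tab} compares the two proofs. Section~\ref{sec:complements}, which the main proof does not use, shows that the H\"older bound in terms of the actual gradient error follows from the same argument.

\begin{table}[h]
\centering\small
\begin{tabular}{p{0.57\textwidth}p{0.35\textwidth}}
\toprule
Proof in \cite{BLPV} & Present proof\\
\midrule
Extension of branches by gluing balls (3.6--3.8) & A covering map (Lemma~\ref{lem:branches})\\[2pt]
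Uniform linear rates, first iteration, later iterations (3.11, 3.14, 4.4, 4.5) & One local contraction (Lemma~\ref{lem:basin})\\[2pt]
Kurdyka--\L{}ojasiewicz convergence theorem and stable manifold theorem (3.12) & A quadratic form (Lemma~\ref{lem:ae})\\[2pt]
Quasi-descent lemma, boundedness of $\epsilon$-critical sets, and the inexact subgradient theorem of \cite{BLMP} (4.6--4.8) & Barriers (Lemma~\ref{lem:trap}) and an induction (Proposition~\ref{prop:det})\\
\bottomrule
\end{tabular}
\caption{The steps of the two proofs. Numbers on the left refer to statements of \cite{BLPV}.}\label{tab}
\end{table}

\subsection{Related work}

The theorem is due to \cite{BLPV}, and so is the plan of following one branch and viewing the outer loop as a biased gradient method. We know of no other proof. It builds on the local analysis of Arbel and Mairal \cite{AM}. Its last step invokes a theorem of Bolte, Le, Moulines and Pauwels \cite[Theorem 2]{BLMP}, which covers nonsmooth functions and is proved through differential inclusions, the Kurdyka--\L{}ojasiewicz inequality and metric subregularity.

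Our contribution is the reduction to a few qualitative statements with short direct proofs. The individual tools are known. That a proper local homeomorphism is a covering is classical, and Jiang, He, Hong and Zhang \cite{JHHZ} use this fact for bilevel problems with a constrained lower level. Convergence of the derivatives of a contracting iteration goes back to Gilbert \cite{Gilbert}. Saddle avoidance for gradient descent is proved in \cite{LSJR} by pulling back local stable manifolds. We keep the pull-back and replace the manifolds by the cone argument of hyperbolic dynamics, written with a quadratic form in the manner of Lewowicz \cite{Lewowicz}.

Lemma~\ref{lem:trap} is an elementary form of the principle that perturbed gradient dynamics approach the critical set when the critical values are negligible. This is usually derived from chain recurrence \cite{Benaim,BHS}. The closest results are those of Tadi\'c and Doucet \cite{TD}, who bound the oscillation of the objective by the size of the set of nearly critical values for vanishing steps, and \cite[Lemma 4]{BLMP}, which contains the barrier property in continuous time. Here the interpolated sequence itself satisfies the differential inequality, so no limit curve has to be extracted.

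\section{Setting and algorithm}

\subsection{Standing assumptions and background}

Write $g_x=g(x,\cdot)$. For a $C^1$ function $\varphi$ and $\epsilon\ge0$, put
\[
\crit_\epsilon\varphi=\{x:\|\nabla\varphi(x)\|\le\epsilon\},\qquad
\vcrit_\epsilon\varphi=\varphi(\crit_\epsilon\varphi),\qquad
\crit\varphi=\crit_0\varphi .
\]
Matrices carry the operator norm, and \emph{null} means of Lebesgue measure zero. The following assumptions are in force throughout. They are those of \cite[Theorem 4.2]{BLPV}, except that $f$ is $C^2$ and $g$ is $C^3$ there.

\begin{assumption}[Regularity and growth]\label{ass:reg}\leavevmode\\
(i) $f$ is $C^1$, $g$ is $C^2$, and both are semi-algebraic.\\
(ii) Each $g_x$ is coercive and $\nabla g_x$ is $L_g$-Lipschitz. The inner step size obeys $0<\alpha_gL_g<1$.\\
(iii) For some $\lambda>0$, the function $f(x,y)-\lambda\|x\|^2$ is bounded below.
\end{assumption}

\begin{assumption}[Morse parametric qualification]\label{ass:morse}
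The matrix $\nabla^2g_x(y)$ is invertible whenever $y\in\crit g_x$, and the set-valued map $x\rightrightarrows\crit g_x$ is locally bounded.
\end{assumption}

Beyond calculus and basic measure theory, the proof uses two textbook facts.
\begin{itemize}
\item[(F1)] A covering map onto $\RR^n$ sends each connected component of its domain homeomorphically onto $\RR^n$ \cite[Section 1.3]{Hatcher}.
\item[(F2)] A set defined by a first-order formula from semi-algebraic data is semi-algebraic. A semi-algebraic set has semi-algebraic connected components and is a finite union of connected smooth submanifolds \cite[Chapter 2]{BCR}.
\end{itemize}
By (F2), a $C^1$ semi-algebraic function has finitely many critical values, since it is constant on any connected submanifold of its critical set.

\subsection{The single-step multi-step method}

Let $\cA(x,z)=z-\alpha_g\nabla g_x(z)$ be one inner gradient step, and let $\cA^k(x,\cdot)$ be the $k$-th iterate of $\cA(x,\cdot)$. The map $\cA^k$ is $C^1$, and so is
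\[
\varphi^k(x,z)=f\big(x,\cA^k(x,z)\big).
\]
Given $k\in\NN$, a step size $\alpha_f>0$ and a starting point $(x_0,y_0)$, the method of \cite{BLPV} is
\begin{equation}\tag{SMBG}\label{eq:SMBG}
x_{\ell+1}=x_\ell-\alpha_f\nabla_x\varphi^k(x_\ell,y_\ell),\qquad
y_{\ell+1}=\cA^k(x_\ell,y_\ell).
\end{equation}

\section{The lower level under Morse parametric qualification}\label{sec:lower}

\subsection{Structure of the set of local minimizers}

We first construct the branches that appear in the statement of the theorem.

\begin{lemma}[Branches]\label{lem:branches}
Each set $\crit g_x$ is finite. There are $N\geq1$ semi-algebraic $C^1$ maps $y^{(1)},\dots,y^{(N)}\colon\RR^n\to\RR^m$, with disjoint graphs, whose values at each $x$ are exactly the local minimizers of $g_x$.
\end{lemma}

\begin{proof}
Fix $\bar x$. The set $\crit g_{\bar x}$ is nonempty, compact and discrete, hence finite. By the implicit function theorem, its points have disjoint open neighborhoods, each containing exactly one critical point of $g_x$ for $x$ near $\bar x$, and this point is a $C^1$ function of $x$. For $x$ close enough to $\bar x$ there are no other critical points. Otherwise, by local boundedness, they would accumulate at a point of $\crit g_{\bar x}$ outside these neighborhoods.

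Thus $(x,y)\mapsto x$ is a finite covering map from $\{\nabla_yg=0\}$ onto $\RR^n$. By (F1) and (F2), the components of $\{\nabla_yg=0\}$ are the graphs of finitely many semi-algebraic $C^1$ maps on $\RR^n$. Along each graph, $\nabla^2_{yy}g$ is continuous and invertible, so its signature is constant. Keep the graphs on which it is positive definite. There is at least one, since $g_x$ attains its minimum.
\end{proof}

To each branch we attach a \emph{value function} and a \emph{basin}:
\[
\varphi_i(x)=f\big(x,y^{(i)}(x)\big),\qquad
W_i=\Big\{(x,z):\lim_{k\to\infty}\cA^k(x,z)=y^{(i)}(x)\Big\}.
\]
The basins are disjoint, and $W_i$ contains the graph of $y^{(i)}$.

\subsection{Lower level gradient descent on the basins}

\begin{lemma}[Convergence with derivatives]\label{lem:basin}
Each $W_i$ is open. Uniformly on its compact subsets, $\cA^k(x,z)\to y^{(i)}(x)$ and $\nabla_x\varphi^k(x,z)\to\nabla\varphi_i(x)$ as $k\to\infty$.
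\end{lemma}

\begin{proof}
Write $y=y^{(i)}$ and $z_k=\cA^k(x,z)$. It suffices to work near a given point $(\bar x,\bar z)\in W_i$. At $(\bar x,y(\bar x))$, the eigenvalues of $\partial_z\cA=I-\alpha_g\nabla^2_{yy}g$ lie in $(0,1)$. So for some $r>0$ and $\theta<1$, we have $\|\partial_z\cA\|\le\theta$ on the open set
\[
O=\{(x,z):\|x-\bar x\|<r,\ \|z-y(x)\|<r\}.
\]
Since $\cA(x,y(x))=y(x)$, it follows that $\|\cA(x,z)-y(x)\|\le\theta\|z-y(x)\|$ on $O$. Choose $j$ with $(\bar x,\cA^j(\bar x,\bar z))\in O$. By continuity, $(x,z_j)\in O$ for all $(x,z)$ in a closed ball $B$ around $(\bar x,\bar z)$. Hence $(x,z_k)\in O$ for all $k\ge j$, and $z_k\to y(x)$ uniformly on $B$. In particular $B\subset W_i$.

Let $E_k=\partial_x\cA^k(x,z)-\jac y(x)$. The chain rule gives
\[
E_{k+1}=\partial_z\cA(x,z_k)\,E_k+R(x,z_k),\qquad
R:=\partial_x\cA+(\partial_z\cA-I)\jac y .
\]
The map $R$ is continuous, and differentiating $\cA(x,y(x))=y(x)$ gives $R(x,y(x))=0$. So $R(x,z_k)\to0$ uniformly on $B$, and $e_k=\max_B\|E_k\|$ satisfies $e_{k+1}\le\theta e_k+o(1)$. Therefore $e_k\to0$. We conclude by passing to the limit in
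\[
\nabla_x\varphi^k(x,z)=\nabla_xf(x,z_k)+(\jac y(x)+E_k)^\top\nabla_yf(x,z_k).\qedhere
\]
\end{proof}

\begin{lemma}[The basins have full measure]\label{lem:ae}
The complement of $W_1\cup\dots\cup W_N$ is null.
\end{lemma}

\begin{proof}
By Fubini's theorem, it suffices to fix $x$ and show that almost every orbit of $T=\cA(x,\cdot)$ converges to a local minimizer of $g_x$. The descent inequality $g_x(Tz)\le g_x(z)-\frac{\alpha_g}{2}\|\nabla g_x(z)\|^2$ and coercivity show that every orbit is bounded and that $\nabla g_x$ tends to zero along it. The orbit thus approaches the finite set $\crit g_x$ with vanishing steps, so it converges to a point of that set.

Let $\bar y\in\crit g_x$ not be a local minimizer. Put $H=\nabla^2g_x(\bar y)$ and $q(u)=\langle Hu,u\rangle$. Since $H$ is invertible, $q(v)<0$ for some $v$, and $M=\jac T(\bar y)=I-\alpha_gH$ satisfies
\[
H-M^\top HM=\alpha_gH^2(2I-\alpha_gH)\succ0 .
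\]
The left-hand side stays positive definite if $M$ is replaced by a nearby matrix. Now $Tz-Tz'=M'(z-z')$, where $M'$ is the average of $\jac T$ over the segment $[z',z]$. Hence there is a ball $B$ around $\bar y$ such that
\[
q(Tz-Tz')\le q(z-z')\qquad\text{for all }z,z'\in B .
\]
Let $Z$ be the Borel set of points whose whole orbit lies in $B$ and converges to $\bar y$. For $z,z'\in Z$ we get $q(z-z')\ge\lim_kq(T^kz-T^kz')=0$. So each line parallel to $v$ meets $Z$ at most once, and $Z$ is null by Fubini's theorem.

The points attracted to $\bar y$ form the set $\bigcup_{k\geq 0}T^{-k}(Z)$. Since $\|Tz-Tz'\|\ge(1-\alpha_gL_g)\|z-z'\|$, the map $T$ has a Lipschitz inverse on its image, so this set is null too. As there are finitely many points $\bar y$, the lemma follows.
\end{proof}

\section{Convergence of the single-step multi-step method}\label{sec:upper}

\subsection{Main result}

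\begin{theorem}[Bolte, L\^e, Pauwels and Vaiter {\cite[Theorem 4.2]{BLPV}}]\label{th:main}
Let Assumptions~\ref{ass:reg} and~\ref{ass:morse} hold, and let $(x_0,y_0)$ be random with an absolutely continuous law. For all $\epsilon,\Delta>0$ there is $K\in\NN$ with the following property. With probability at least $1-\Delta$, there is $i\in\{1,\dots,N\}$ such that, for every $k\ge K$, the iterates $x_\ell(\alpha_f)$ of \eqref{eq:SMBG} satisfy
\begin{equation}\label{eq:main}
\begin{aligned}
\lim_{\alpha_f\to0^+}\ \limsup_{\ell\to\infty}\ \dist\big(\varphi_i(x_\ell(\alpha_f)),\vcrit_\epsilon\varphi_i\big)&=0,\\
\limsup_{\alpha_f\to0^+}\ \limsup_{\ell\to\infty}\ \dist\big(x_\ell(\alpha_f),\crit\varphi_i\big)&\le C\epsilon^\rho ,
\end{aligned}
\end{equation}
with $C=1$ and any $\rho\in(0,1)$.
\end{theorem}

\begin{remark}[Comparison with the original statement]
In \cite{BLPV}, \eqref{eq:main} is asserted for a sufficiently large $k$ and some $C>0$, $\rho\in(0,1)$. The statement there names only $x_0$ as random, while its proof takes the law of the pair $(x_0,y_0)$ to be absolutely continuous. We follow the proof, since randomness of $x_0$ alone is not enough (Example~\ref{ex}).
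\end{remark}

\subsection{Perturbed gradient paths}

\begin{definition}[$\delta$-gradient path]
Let $\varphi\colon\RR^n\to\RR$ be $C^1$. A \emph{$\delta$-gradient path} is a continuous piecewise affine curve $\gamma$, defined on $[0,\tau]$ or on $[0,\infty)$, whose right derivative satisfies
\[
\|\dot\gamma(t)+\nabla\varphi(\gamma(t))\|\le\delta
\]
at every $t$ other than a right endpoint.
\end{definition}

The next lemma provides both the boundedness and the convergence of the outer loop.

\begin{lemma}[Trapping]\label{lem:trap}
Let $\varphi\colon\RR^n\to\RR$ be $C^1$ and coercive, with a null set of critical values. Let $c>\min\varphi$ be a noncritical value, let $S=\{\varphi\le c\}$, and let $U$ be an open set containing $\crit\varphi$. There is $\delta>0$ such that every $\delta$-gradient path starting in $S$ stays in $S$ and, if it is defined on $[0,\infty)$, lies in $U$ for all large $t$.
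\end{lemma}

\begin{proof}
\emph{Choice of $\delta$.} Let $G=1+\max_S\|\nabla\varphi\|$. The compact set $S\setminus U$ contains no critical point, so there is $\eta\in(0,1]$ such that
\begin{equation}\label{eq:eta}
\|\nabla\varphi(x')\|\ge2\eta\qquad\text{whenever }x\in S\setminus U\text{ and }\|x'-x\|\le G\eta .
\end{equation}
As $\delta\downarrow0$, the compact sets $V_\delta=\varphi(S\cap\crit_\delta\varphi)$ decrease to $V_0$, which is null and does not contain $c$. We can therefore fix $\delta\in(0,\eta]$ such that
\begin{equation}\label{eq:delta}
c\notin V_\delta\qquad\text{and}\qquad V_\delta\text{ contains no interval of length }\eta^3 .
\end{equation}

\emph{Barriers.} Along a $\delta$-gradient path, the right derivative of $h=\varphi\circ\gamma$ satisfies
\begin{equation}\label{eq:descent}
\dot h=\langle\nabla\varphi(\gamma),\dot\gamma\rangle\le-\|\nabla\varphi(\gamma)\|\big(\|\nabla\varphi(\gamma)\|-\delta\big).
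\end{equation}
Suppose that $h$ climbs across a level $b\le c$, that is, $h(s)\le b<h(t)$ with $s<t$. At the last time $u\in[s,t]$ with $h(u)=b$, we have $\dot h(u)\ge0$. By \eqref{eq:descent}, $\|\nabla\varphi(\gamma(u))\|\le\delta$, and so $b\in V_\delta$. Since $c\notin V_\delta$, a path starting in $S$ stays in $S$.

\emph{Large times.} Let such a path be defined on $[0,\infty)$. The bounded function $h$ climbs across every level strictly between $\liminf h$ and $\limsup h$. All these levels lie in $V_\delta$, so \eqref{eq:delta} gives
\[
\limsup_{t\to\infty}h(t)-\liminf_{t\to\infty}h(t)\le\eta^3 .
\]
Suppose that $\gamma(t)\notin U$. Since $\|\dot\gamma\|\le G$, \eqref{eq:eta} gives $\|\nabla\varphi(\gamma)\|\ge2\eta$ on $[t,t+\eta]$. Then $\dot h\le-2\eta^2$ there by \eqref{eq:descent}, and $h(t)-h(t+\eta)\ge2\eta^3$. By the last display, this cannot happen for arbitrarily large $t$.
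\end{proof}

\subsection{Convergence proof}

We first prove a deterministic statement, which holds at a fixed step size.

\begin{proposition}[Convergence from a compact subset of a basin]\label{prop:det}
Let $D\subset W_i$ be compact and let $\epsilon>0$. There are $K\in\NN$ and $\bar\alpha>0$ such that, for $(x_0,y_0)\in D$, $k\ge K$ and $0<\alpha_f\le\bar\alpha$, the iterates of \eqref{eq:SMBG} are bounded and satisfy, for all large $\ell$,
\[
\|\nabla\varphi_i(x_\ell)\|\le\epsilon,\qquad
\dist(x_\ell,\crit\varphi_i)\le\epsilon,\qquad
\|y_\ell-y^{(i)}(x_\ell)\|\le\epsilon .
\]
\end{proposition}

\begin{proof}
Write $y=y^{(i)}$ and $\varphi=\varphi_i$. The function $\varphi$ is coercive by Assumption~\ref{ass:reg}(iii). It is $C^1$ and semi-algebraic, so it has finitely many critical values. Choose a noncritical value $c>\min\varphi$ so large that $S=\{\varphi\le c\}$ contains the projection of $D$ on $\RR^n$. Let $\delta$ be given by Lemma~\ref{lem:trap} for
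\[
U=\{x:\|\nabla\varphi(x)\|<\epsilon,\ \dist(x,\crit\varphi)<\epsilon\}.
\]
The graph of $y$ over $S$ is a compact subset of the open set $W_i$. So for some $r\in(0,\epsilon]$, the compact set
\[
Q=D\cup\{(x,z):x\in S,\ \|z-y(x)\|\le r\}
\]
lies in $W_i$. Lemma~\ref{lem:basin} applies on $Q$, and $\nabla\varphi$ and $y$ are uniformly continuous on bounded sets. Hence there are $K$ and $\bar\alpha>0$ such that, for all $(x,z)\in Q$, $k\ge K$ and $s\in[0,\bar\alpha]$, the vector $d=\nabla_x\varphi^k(x,z)$ satisfies
\begin{equation}\label{eq:step}
\|d-\nabla\varphi(x-sd)\|\le\delta,\qquad\|\cA^k(x,z)-y(x-sd)\|\le r .
\end{equation}

Let $\gamma$ be the piecewise affine interpolation with $\gamma(\ell\alpha_f)=x_\ell$. Suppose that $(x_j,y_j)\in Q$ for all $j\le\ell$, as is the case for $\ell=0$. By the first inequality in \eqref{eq:step}, $\gamma$ is a $\delta$-gradient path on $[0,(\ell+1)\alpha_f]$, so $x_{\ell+1}\in S$ by Lemma~\ref{lem:trap}. The second inequality, with $s=\alpha_f$, reads $\|y_{\ell+1}-y(x_{\ell+1})\|\le r\le\epsilon$. Thus $(x_{\ell+1},y_{\ell+1})\in Q$.

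By induction, all iterates lie in $Q$ and $\gamma$ is a $\delta$-gradient path on $[0,\infty)$. Lemma~\ref{lem:trap} gives $x_\ell\in U$ for all large $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemma~\ref{lem:ae}, $(x_0,y_0)$ lies almost surely in one of the open sets $W_i$. Each of them is an increasing union of compact sets. So there are compact sets $D_i\subset W_i$ whose union contains $(x_0,y_0)$ with probability at least $1-\Delta$. Apply Proposition~\ref{prop:det} to each $D_i$ with accuracy $\min(\epsilon,1)$, and keep the largest $K$ and the smallest $\bar\alpha$. If $(x_0,y_0)\in D_i$, $k\ge K$ and $\alpha_f\le\bar\alpha$, then for all large $\ell$,
\[
\varphi_i(x_\ell)\in\vcrit_\epsilon\varphi_i
\qquad\text{and}\qquad
\dist(x_\ell,\crit\varphi_i)\le\min(\epsilon,1)\le\epsilon^\rho .\qedhere
\]
\end{proof}

\section{Complements}\label{sec:complements}

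\subsection{H\"older dependence on the gradient error}

The proof in \cite{BLPV} obtains \eqref{eq:main} with $\epsilon$ a bound on the gradient error, whereas we made the error smaller than $\epsilon$. This finer information also follows from the proof of Lemma~\ref{lem:trap}. We need one more textbook fact: a semi-algebraic function $\psi\colon(0,\infty)\to\RR$, continuous or not, satisfies $|\psi(t)|\le t^p$ for some $p\in\NN$ and all large $t$ \cite[Proposition 2.6.1]{BCR}.

\begin{proposition}[Accuracy in terms of the bias]
Let $D\subset W_i$ be compact, and take $S,Q,K$ from the proof of Proposition~\ref{prop:det} with accuracy $1$. There are $C>0$ and $\rho\in(0,1)$ such that \eqref{eq:main} holds for all $(x_0,y_0)\in D$, all $k\ge K$, and all $\epsilon>0$ with
\[
\max_{(x,z)\in Q}\|\nabla_x\varphi^k(x,z)-\nabla\varphi_i(x)\|\le\epsilon .
\]
\end{proposition}

\begin{proof}
We use the notation of the proof of Lemma~\ref{lem:trap}, with $\varphi=\varphi_i$. We claim that there are $C,\rho$ such that, for every $\delta>0$, every $\delta$-gradient path $\gamma\colon[0,\infty)\to S$ satisfies
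\begin{equation}\label{eq:holder}
\lim_{t\to\infty}\dist(h(t),V_\delta)=0,\qquad
\limsup_{t\to\infty}\dist(\gamma(t),\crit\varphi)\le C\delta^\rho .
\end{equation}
If $h$ does not converge, the barrier argument puts the interval $[\liminf h,\limsup h]$ in the closed set $V_\delta$. If $h$ had a limit outside $V_\delta$, compactness would give $\liminf\|\nabla\varphi(\gamma)\|>\delta$, and \eqref{eq:descent} would force $h\to-\infty$, which is impossible. This proves the first part.

For the second part, call $\delta>0$ \emph{admissible} for $\sigma>0$ if \eqref{eq:eta} and \eqref{eq:delta} hold for some $\eta\in[\delta,1]$, with $U=\{\dist(\cdot,\crit\varphi)<\sigma\}$. We have shown that admissible values exist, and that for them $\gamma$ eventually stays in $U$. Admissibility is a first-order condition and passes to smaller $\delta$. The supremum $\bar\delta(\sigma)$ of the admissible values is therefore a positive semi-algebraic function of $\sigma$. The fact above, applied to $\psi(t)=1/\bar\delta(1/t)$, gives $p\ge2$ with $\bar\delta(\sigma)>\sigma^p$ for small $\sigma$. So every small $\delta$ is admissible for $\sigma=\delta^{1/p}$. This proves the bound with $\rho=1/p$ for small $\delta$. Since $S$ is bounded, a large $C$ covers the other values of $\delta$.

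Now fix $k$ and $\epsilon$ as in the statement, and let $\delta>\epsilon$. For small $\alpha_f$, the iterates stay in $Q$ and their interpolation stays in $S$. By uniform continuity of $\nabla\varphi$ on $S$, this interpolation is a $\delta$-gradient path once $\alpha_f$ is small enough, so \eqref{eq:holder} applies. Finally let $\delta\downarrow\epsilon$. The compact sets $V_\delta$ decrease to $V_\epsilon\subset\vcrit_\epsilon\varphi$, hence converge to it in Hausdorff distance, and \eqref{eq:main} follows.
\end{proof}

\subsection{On the assumptions}

\begin{remark}[Beyond semi-algebraic data]
Sections~\ref{sec:lower} and~\ref{sec:upper} use semi-algebraicity only to ensure that each $\varphi_i$ has a null set of critical values. If $f$ is $C^n$ and $g$ is $C^{n+1}$, then $\varphi_i\colon\RR^n\to\RR$ is $C^n$, and this property is Sard's theorem \cite{Sard}. For such data, Theorem~\ref{th:main} holds without semi-algebraicity. Removing this assumption is a direction proposed in \cite[Remark 4.3]{BLPV}.
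\end{remark}

\begin{example}[Randomness of $x_0$ is not enough]\label{ex}
Take $n=m=1$ and
\[
f(x,y)=x^2+(x-y)^2,\qquad g(x,y)=\tfrac12y^2-2\sqrt{1+y^2}.
\]
The standing assumptions hold with $L_g=1$ and $\alpha_g=1/2$. Each $g_x$ has a local maximum at $0$ and minima at $\pm\sqrt3$. The two value functions are $\varphi_\pm(x)=x^2+(x\mp\sqrt3)^2$, and $\vcrit_1\varphi_\pm=[3/2,13/8]$. If $y_0=0$, then $y_\ell=0$ and $x_\ell=(1-4\alpha_f)^\ell x_0$, whatever $x_0$ and $k$. For $\alpha_f<1/2$ we get $\varphi_\pm(x_\ell)\to3$, so \eqref{eq:main} fails for $\epsilon=1$.
\end{example}

\end{document}
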